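# Target Error Bounds for the Conditional Bures Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Kernel Bures (CKB) metric of Luo and Ren represents each labeled domain by one regularized covariance operator, in which all classes are pooled. We ask how much classification accuracy is transferred when two such operators are aligned. For finitely many one-hot labels, we bound the target error of any classifier, up to relabeling, in terms of its source error, the CKB distance, and quantities that need no target labels. Suppose the source class proportions lie in $[p,q]$ with $q\le 1/2$. Let $\varepsilon$ be the regularization parameter, with $p+\varepsilon>0$, and put $\kappa=(q+\varepsilon)/(p+\varepsilon)$. For non-atomic features and a universal kernel, exact alignment multiplies the source error by at most $O(\kappa)$. If the label marginals also agree, the factor falls to $O(1+\log\kappa)$. The constants do not depend on the number of classes, and both orders are attained whenever $p\le q/2$.

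## 1. Introduction

A discrepancy between domains is useful for adaptation when making it small keeps a good source classifier good on the target. Aligning feature marginals alone does not have this effect [2, 3], which has led to methods that align conditional distributions.

Luo and Ren [1] proposed the Bures distance between the conditional covariance operators of the two domains. Their CKB model minimizes this distance. Their CKB+MMD model also matches the label marginals through a Maximum Mean Discrepancy (MMD). The supporting theorem in [1] states that zero distance forces equal conditional distributions when the embedded data are Gaussian.

That theorem does not cover the setting in which the models are used. A bounded kernel has a bounded feature map, and a bounded Gaussian vector is constant. The implemented distance also keeps its regularization parameter fixed, and it is unchanged when the target labels are permuted. Hence the most one can expect is accuracy up to relabeling. We ask: *if a classifier has small source error and the CKB distance is small, how large can its target error be?*

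The answer depends on class imbalance, measured at the scale of the regularizer. The contributions are as follows.

- We prove a target error bound for the regularized CKB metric with finitely many one-hot labels. It holds for arbitrary feature distributions, including empirical ones, provided the source has at least two classes. Its constant is absolute when no source class exceeds half of the mass.
- Under exact alignment and for $p\le q/2\le 1/4$, we determine the worst ratio of target to source error up to absolute constants. It is $\kappa$ for CKB and $1+\log\kappa$ for CKB+MMD.
- For non-atomic features, a universal kernel and any fixed $\varepsilon>0$, we show that zero distance identifies a deterministically labeled source with at least two classes, up to relabeling.

## 2. Related Work

**Error Bounds for Domain Adaptation.** The bounds of Ben-David et al. [2] contain the error of the best joint classifier, which is the kind of quantity we need to control. Tachet des Combes et al. [4] bound the target error under class-by-class alignment. Yang et al. [5] extend this to continuous labels and add a conditional mean term to CKB. Metrics built on conditional mean embeddings are studied further in [6]. These results compare conditional distributions label by label. The operator in CKB is an average over labels [7], and its alignment does not give class-by-class alignment. We know of no earlier target error bound that uses only this operator.

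**Pairs and Partitions.** At $\varepsilon=0$, the operator encodes the law of two samples sharing a label. Vandermeulen and Scott [8] show that this law determines a finite mixture with jointly irreducible components, which covers deterministic labels at $\varepsilon=0$. Zheng and Zhou [9] and Newman [10] give recent uniqueness theorems for general mixtures. Our bounds also apply when uniqueness fails.

The closest quantitative work is Meilă's local comparison of the $\chi^2$ and misclassification distances between partitions [11]. Its constants involve the largest and smallest cluster masses, so it is a precedent for the ratio $q/p$ at $\varepsilon=0$. The global bound for all $\varepsilon$, the logarithmic bound and the matching examples appear to be new. Our proofs borrow the variational view of effective resistance [12], and Remark 1 adapts an argument of Marcus and Ree [13].

## 3. Error Transfer under the CKB Metric

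We first recall the regularized operator and then state the error bound, its form under exact alignment, and its optimality. Proofs of the proposition and theorems are in the supplementary material.

### 3.1. Preliminary

**Regularized CKB Metric.** Let $\mathcal X$ be a Euclidean space with a bounded continuous kernel and reproducing kernel Hilbert space $\mathcal H$. Labels lie in $[K]=\{1,\dots,K\}$, and $\mathbf 1_y$ denotes the one-hot vector of $y$.

On one-hot vectors, the Gaussian label kernel of [1] has the form $c_0+c_1\mathbb I\{y=y'\}$. Centering removes $c_0$, and $c_1$ only rescales $\varepsilon$. We therefore take $\mathbf 1_y$ as the label feature. For $\varepsilon\ge0$, put
$$\mathbf R=\mathbf R_{XX}-\mathbf R_{XY}(\mathbf R_{YY}+\varepsilon \mathbf I)^{-1}\mathbf R_{YX},$$
with the pseudoinverse at $\varepsilon=0$. The CKB distance between a source law $P^s$ and a target law $P^t$ is $d_\varepsilon=d_{\rm B}(\mathbf R^s,\mathbf R^t)$, where $d_{\rm B}$ is the Bures metric. For empirical laws, this is the estimator of [1].

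We use the following fact [14]. For positive trace-class operators on a separable Hilbert space, $d_{\rm B}^2(\mathbf R,\mathbf R')$ is the minimum of $\mathbb E\|\xi-\xi'\|^2$ over centered random vectors with covariances $\mathbf R,\mathbf R'$.

**Quadratic Forms.** For $f\in L^2(P_X)$, define
$$Q(f)=\min_{g\in\mathbb R^K}\Big\{\mathbb E\,(f(X)-g_Y)^2+\varepsilon|g|^2\Big\},\qquad \mathcal E(f)=\min_{c\in\mathbb R}Q(f-c).\tag{1}$$

**Proposition 1.** *For $f\in\mathcal H$, we have $\langle f,\mathbf Rf\rangle=\mathcal E(f)$. There is a symmetric probability measure $M\ll P_X\otimes P_X$, with marginals $P_X$, such that*
$$\mathcal E(f)=\frac12\int(f(x)-f(x'))^2\,dM(x,x')\qquad\text{for all } f\in L^2(P_X).$$

### 3.2. Target Error Bound

Fix a measurable classifier $h:\mathcal X\to[K]$. Its errors are
$$e_s=P^s(h(X)\ne Y),\qquad e_t=\min_\sigma P^t\big(\sigma(h(X))\ne Y\big),$$
where $\sigma$ ranges over permutations of $[K]$. Let $\pi,\rho$ be the source and target label marginals, and let $p_+$ be the smallest nonzero entry of $\pi$. Let $\mu^s,\mu^t$ be the laws of $h(X)$ in the two domains.

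**Definition 1.** *For $F=(f_1,\dots,f_K)\in\mathcal H^K$, put*
$$\|F\|=\sup_{|c|=1}\Big\|\sum_ic_if_i\Big\|_{\mathcal H},\qquad \zeta_{s/t}(F)=\big(\mathbb E^{s/t}|F(X)-\mathbf 1_{h(X)}|^2\big)^{1/2}.$$
*The alignment defect of $h$ is*
$$\Delta=\|\mu^s-\mu^t\|_1+2\inf_F\big\{\|F\|\,d_\varepsilon+\zeta_s(F)+\zeta_t(F)\big\}.$$

Target labels enter $\Delta$ only through $d_\varepsilon$.

**Theorem 1.** *Suppose $0\le p\le\pi_y\le q<1$ for all $y$, and $p+\varepsilon>0$. Put*
$$\kappa=\frac{q+\varepsilon}{p+\varepsilon},\qquad \eta=e_s+\Big(1+\frac{\varepsilon}{p_+}\Big)\Delta .$$
*There is an absolute constant $C$ such that, with $C_q=C(1-q)^{-3}$,*
$$e_t\le C_q\,\kappa\,\eta,\tag{2}$$
$$e_t\le C_q\,(1+\log\kappa)\,\big(\eta+\|\pi-\rho\|_1\big).\tag{3}$$

Nothing is assumed about the target. When $\varepsilon>0$, the case $p=0$ allows target classes that are absent from the source.

### 3.3. Exact Alignment

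**Theorem 2.** *In addition to the assumptions of Theorem 1, suppose that $\mathcal H$ is a dense subspace of $C_0(\mathcal X)$, that $P^s_X$ has no atoms, and that $d_\varepsilon=0$. Then $P^s_X=P^t_X$, and every classifier satisfies*
$$e_t\le C_q\,\kappa\,e_s .$$
*If also $\rho=\pi$, then*
$$e_t\le C_q(1+\log\kappa)\,e_s .$$
*Whether or not $\rho=\pi$, if the source label is a function of $X$, then $P^t$ is obtained from $P^s$ by permuting the labels.*

The Gaussian and Laplacian kernels satisfy the density assumption.

**Remark 1.** We have not optimized $C$, and the proof gives a large value. If both label marginals are uniform, the setting of Theorem 2 gives $e_t\le3e_s$.

To see this, let $A,B$ be the source and target probability tables of $(h(X),Y)$, with common row sums $\mu$. Formula (4) below gives $AA^T=BB^T$. The matrix with entries $B_{iz}/\max(\mu_i,1/K)$ is doubly substochastic, so it is dominated by an average of permutation matrices. Together with Cauchy–Schwarz, this yields
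$$1-e_t\ge\sum_{i,z}\frac{B_{iz}^2}{\max(\mu_i,1/K)}\ge\sum_i\frac{A_{ii}^2}{\max(\mu_i,1/K)}\ge\frac{(1-e_s)^2}{1+e_s}\ge1-3e_s .$$

### 3.4. Optimality Analysis

Neither factor in Theorem 2 can be improved in order, even if a new classifier may be trained on the target.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon\ge0$, $0<q\le1/2$, $0\le p\le q/2$ and $p+\varepsilon>0$. For each statement below, there exist $K$, two domains with $d_\varepsilon=0$, and a classifier with $e_s>0$ for which it holds. The features are non-atomic and all $\pi_y$ lie in $[p,q]$.*

*(a) Every classifier has target error at least $c\,\kappa\,e_s$.*

*(b) The label marginals agree, and every classifier has target error at least $c\,(1+\log\kappa)\,e_s$.*

The examples exploit the weak sensitivity of the pooled operator to splitting a large class. In (a), the target reuses the labels of rare classes to split frequent ones. In (b), the class sizes occupy about $\log\kappa$ dyadic scales. Splitting moves each scale to the next, so only about one scale's mass is needed to restore the label marginal.

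## 4. Consequences for Domain Adaptation

**The MMD Term.** Vanishing CKB distance and vanishing label MMD do not imply equal joint distributions, even up to relabeling. By Theorem 3(b), the ratio of the two Bayes errors can be arbitrarily large as $\kappa$ grows. Matching the label marginals nevertheless reduces the worst factor from $\kappa$ to $1+\log\kappa$.

**The Entropy Term.** Suppose $F$ agrees with the soft predictions on the data and $h$ selects their largest entry. Then $|F-\mathbf 1_h|^2\le2(1-\max_i f_i)$, which is at most twice the entropy of $F$. The target entropy loss of [1] therefore controls $\zeta_t$.

**The Regularization Parameter.** With $p=\min_y\pi_y>0$, bound (2) reads
$$e_t\le C_q\Big(\frac{q+\varepsilon}{p+\varepsilon}\,e_s+\frac{q+\varepsilon}{p}\,\Delta\Big).$$
Raising $\varepsilon$ from $0$ to $q$ takes the first coefficient from $q/p$ to at most $2$, and only doubles the second.

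Much larger values have an unavoidable cost. Take $K\ge2$ equally likely points with orthonormal features, so that $p=q=1/K$. Give them distinct source labels, and let the target label be uniform and independent of $X$. The perfect source classifier has $e_t=1-1/K$, while
$$\Delta\le 2d_\varepsilon=2\sqrt{(K-1)p}\,\Big(1-\sqrt{\tfrac{\varepsilon}{p+\varepsilon}}\Big)\le\frac{2p}{p+\varepsilon}.$$
Thus the factor $1+\varepsilon/p_+$ in $\eta$ is needed.

**Pseudo Labels.** The bounds concern the labels used to form $\mathbf R^t$. With hard pseudo labels, they control disagreement with those pseudo labels. They do not certify that the pseudo labels are correct.

## 5. Conclusion

For one-hot labels, the regularized CKB metric controls target error up to relabeling, although it need not identify the conditional distributions. Under exact alignment and the assumptions of Theorems 2 and 3, the worst error amplification has the order of the regularized imbalance ratio $\kappa$. Matching the label marginals reduces it to order $1+\log\kappa$. The best numerical constants remain open.

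## References

[1] Y.-W. Luo and C.-X. Ren. Conditional Bures metric for domain adaptation. CVPR, 2021.

[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

[3] H. Zhao, R. Tachet des Combes, K. Zhang and G. Gordon. On learning invariant representations for domain adaptation. ICML, 2019.

[4] R. Tachet des Combes, H. Zhao, Y.-X. Wang and G. Gordon. Domain adaptation with conditional distribution matching and generalized label shift. NeurIPS, 2020.

[5] H.-R. Yang, C.-X. Ren and Y.-W. Luo. COD: Learning conditional invariant representation for domain adaptation regression. arXiv:2408.06638.

[6] P. Moskvichev, S. L. Chau and D. Sejdinovic. Measuring differences between conditional distributions using kernel embeddings. arXiv:2605.02260.

[7] K. Fukumizu, F. Bach and M. Jordan. Kernel dimension reduction in regression. *Ann. Statist.*, 2009.

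[8] R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.

[9] Y. Zheng and Q. Zhou. Gaussian rigidity for infinite exchangeable sequences. arXiv:2606.25976.

[10] M. Newman. On rigidity of infinite exchangeable sequences. arXiv:2610.18992.

[11] M. Meilă. Local equivalences of distances between clusterings: a geometric perspective. *Machine Learning*, 2012.

[12] P. Doyle and J. L. Snell. *Random Walks and Electric Networks*. MAA, 1984.

[13] M. Marcus and R. Ree. Diagonals of doubly stochastic matrices. *Quart. J. Math.*, 1959.

[14] M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.*, 1990.

## Supplementary Material

Classes of mass zero are omitted from sums that divide by a class mass. Quadratic forms on finite-dimensional spaces are identified with their matrices.

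### A. Proof of Proposition 1

Minimizing first over $c$ in (1) gives
$$\mathcal E(f)=\min_g\big\{\operatorname{Var}(f(X)-g_Y)+\varepsilon|g|^2\big\}.$$
For $f\in\mathcal H$, completing the square in $g$ gives $\langle f,\mathbf Rf\rangle$.

Let $J_y(dx)=P(X\in dx,Y=y)$ have mass $\pi_y$, and put
$$T=\sum_y\frac{J_y\otimes J_y}{\pi_y+\varepsilon},\qquad u=\sum_y\frac{\varepsilon J_y}{\pi_y+\varepsilon},\qquad U=u(\mathcal X).$$
The marginals of $T$ are $P_X-u$. Minimizing over $g$ and then over $c$ yields
$$Q(f)=\int f^2dP_X-\int f\otimes f\,dT,\qquad \mathcal E(f)=Q(f)-\frac{u(f)^2}{U}.\tag{4}$$
For $\varepsilon>0$, the minimizers are
$$c=\frac{u(f)}U,\qquad c+g_y=\frac{J_y(f)+\varepsilon c}{\pi_y+\varepsilon}.\tag{5}$$
For $\varepsilon=0$, the terms involving $u$ are absent. The measure $M=T+u\otimes u/U$ has all the stated properties. ∎

### B. Proof of Theorem 1

Write $\mu=\mu^t$ and $\gamma=(1-q)/2$. We have
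$$\|\mu-\pi\|_1\le\Delta+2e_s\le2\eta.\tag{6}$$
Both bounds are trivial when $\eta>\gamma$, so assume $\eta\le\gamma$. Then $\max_i\mu_i\le q+\eta\le1-\gamma$.

A probability table $J$ on $[K]\times[K]$ defines forms $Q_J,\mathcal E_J$ by (1), with the row index as the feature. Let $B_{iz}=P^t(h(X)=i,Y=z)$.

#### B.1. Reduction to Tables

**Lemma 1.** *There are a table $A$ with row sums $\mu$ and off-diagonal mass at most $e_s$, and a positive semidefinite form $D$ with $\operatorname{tr}D\le\Delta$, such that*
$$\mathcal E_B\le\mathcal E_A+D.\tag{7}$$

*Proof.* Let $A^0$ be the source table of $(h(X),Y)$. Fix $F\in\mathcal H^K$, and let $\Sigma^{s/t}$ have entries $\langle f_i,\mathbf R^{s/t}f_j\rangle$. Applying $\xi\mapsto(\langle f_i,\xi\rangle)_i$ to an optimal coupling gives $d_{\rm B}(\Sigma^s,\Sigma^t)\le\|F\|d_\varepsilon$.

Under $M^s$, the centered vectors
$$\frac{F(X)-F(X')}{\sqrt2}\quad\text{and}\quad\frac{\mathbf 1_{h(X)}-\mathbf 1_{h(X')}}{\sqrt2}$$
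have covariances $\Sigma^s$ and $\mathcal E_{A^0}$. Their $L^2$ distance is at most $\zeta_s$, because $\mathcal E(f)\le\mathbb Ef(X)^2$. The same holds in the target. Hence
$$d_{\rm B}(\mathcal E_{A^0},\mathcal E_B)\le\|F\|d_\varepsilon+\zeta_s+\zeta_t.$$
Both matrices have trace at most one, and the nuclear norm satisfies
$$\|\mathbb E\xi\xi^T-\mathbb E\xi'\xi'^T\|_*\le\|\xi-\xi'\|_{L^2}\big(\|\xi\|_{L^2}+\|\xi'\|_{L^2}\big).$$
Taking the infimum over $F$, the positive part $D_1$ of $\mathcal E_B-\mathcal E_{A^0}$ has trace at most $\Delta-\|\mu^s-\mu\|_1$.

Obtain $A$ from $A^0$ by scaling down each row with $\mu^s_i>\mu_i$ and adding the missing mass to the diagonal entry of every other row. By (5), the minimizers for $\mathcal E_A(f)$ satisfy $c+g_y=\omega_y\cdot f$, for probability vectors $\omega_y$ independent of $f$. They can also be chosen this way when $\varepsilon=0$. Inserting them into (1) for $A^0$ gives $\mathcal E_{A^0}\le\mathcal E_A+D_2$, where
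$$D_2(f)=\sum_{i,y}(A^0_{iy}-A_{iy})^+\,(f_i-\omega_y\cdot f)^2.$$
Since $|\mathbf 1_i-\omega_y|^2\le2$, we have $\operatorname{tr}D_2\le\|\mu^s-\mu\|_1$. Take $D=D_1+D_2$. ∎

From now on, the forms are restricted to $I=\{i:\mu_i>0\}$, whose elements we call *cells*. Put
$$\theta_i=\frac{\mu_i}{\mu_i+\varepsilon},\qquad v_i=\varepsilon\theta_i,\qquad V=\sum_iv_i.$$
If $\varepsilon>0$, then $V\ge\varepsilon/(\max_i\mu_i+\varepsilon)$, and therefore
$$v_i/V\le\max_j\mu_j\le1-\gamma.\tag{8}$$
Given $f\in\mathbb R^I$, use $g_y=\theta_yf_y$ for $y\in I$ and $g_y=0$ otherwise in (1). This gives
$$\mathcal E_A(f)\le\sum_iv_if_i^2+\sum_{i\ne y}A_{iy}\big[(f_i-g_y)^2-(f_i-g_i)^2\big].\tag{9}$$

We measure two ways in which $B$ can differ from a matching. The splitting of cell $i$ among target labels is measured by
$$G_i=1-|\beta_i|^2,\qquad\text{where }\beta_i=(B_{iz}/\mu_i)_z.$$
Note that $\max_z\beta_{iz}\ge1-G_i$. The sharing of labels between cells is measured by
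$$w_{ij}=\sum_z\frac{B_{iz}B_{jz}}{\rho_z},\qquad w_i=\sum_{j\ne i}w_{ij},\qquad W=\sum_iw_i.$$
Thus $(w_{ij})$ is the law of two cells drawn independently given a common target label.

Call a cell *small* if $\mu_i<\varepsilon$ and *large* otherwise. Small cells satisfy $\mu_i\le2v_i$, and large cells satisfy $\theta_i\ge1/2$.

#### B.2. Splitting of Cells

**Lemma 2.** *If $\varepsilon>0$, then*
$$\sum_iv_iG_i\le\frac{12\eta}\gamma,\qquad \sum_{i\ne j\ \text{both small}}w_{ij}\le\frac{96\eta}\gamma.$$

*Proof.* Fix distinct cells $i,j$. For any $f$, let $(c,g)$ attain $\mathcal E_B(f)$, and put $r_l=f_l-c-\beta_l\cdot g$. By Jensen's inequality,
$$\mathcal E_B(f)\ge\mu_ir_i^2+\mu_jr_j^2+\varepsilon|g|^2.$$
Also, $f_i-f_j=r_i-r_j+(\beta_i-\beta_j)\cdot g$. Completing squares gives
$$2(f_i-f_j)-\mathcal E_B(f)\le\frac1{\mu_i}+\frac1{\mu_j}+\frac{|\beta_i-\beta_j|^2}\varepsilon.\tag{10}$$

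Now take $f=\mathbf 1_i/v_i-\mathbf 1_j/v_j$, and recall that $1/v_i=1/\mu_i+1/\varepsilon$. The vector used in (9) is $g=(\mathbf 1_i-\mathbf 1_j)/\varepsilon$. In row $i$, the bracket in (9) is at most
$$\Big(\frac1{\mu_i}+\frac2\varepsilon\Big)^2-\frac1{\mu_i^2}=\frac4{\varepsilon v_i},$$
and similarly in row $j$. In other rows it vanishes unless $y\in\{i,j\}$, when it equals $\varepsilon^{-2}\le1/(\varepsilon v_y)$.

Let $\delta_l$ be the total off-diagonal mass in row $l$ and column $l$ of $A$, so that $\sum_l\delta_l\le2e_s$. By (7) and (9),
$$\mathcal E_B(f)\le\sum_{l\in\{i,j\}}\Big(\frac1{v_l}+\frac{4\delta_l}{\varepsilon v_l}+\frac{2D_{ll}}{v_l^2}\Big).$$
Combining this with (10) yields
$$G_i+G_j+2\beta_i\cdot\beta_j=2-|\beta_i-\beta_j|^2\le\lambda_i+\lambda_j,\tag{11}$$
where
$$\lambda_l=\min\Big\{2,\ \frac{4\delta_l+2(1+\varepsilon/\mu_l)D_{ll}}{v_l}\Big\}.$$
The truncation is allowed because the left side of (11) is at most $2$.

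Cells with $\mu_l\ge p_+/2$ contribute at most $8e_s+4(1+\varepsilon/p_+)\Delta\le8\eta$ to $\sum_lv_l\lambda_l$. Every other cell has $v_l\le\mu_l\le|\mu_l-\pi_l|$, so these cells contribute at most $4\eta$ by (6). Hence $\sum_lv_l\lambda_l\le12\eta$. Multiply (11) by $v_iv_j/V$, sum over $i\ne j$, and use (8). This proves the first claim.

Call cell $i$ *good* if $\lambda_i<1/2$, and let $z(i)$ maximize $\beta_{iz}$. If $i\neq j$ and $z(i)=z(j)$, then $\beta_i\cdot\beta_j\ge1-G_i-G_j$, so the left side of (11) is at least $1$. Distinct good cells therefore have distinct labels $z(i)$.

Consequently, when two distinct cells are drawn with a common label, at least one of them is not good or has $z(\cdot)$ different from that label. The small cells that are not good have total mass at most $4\sum_lv_l\lambda_l\le48\eta$. A union bound gives
$$\sum_{i\ne j\ \text{both small}}w_{ij}\le2\Big(48\eta+\sum_{i\ \rm small}\mu_iG_i\Big)\le\frac{96\eta}\gamma,$$
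where we used $\gamma\le1/2$. ∎

#### B.3. Sharing of Labels

**Lemma 3.** *For every $\varepsilon\ge0$, we have $W\le2100\,\eta/\gamma^3$.*

*Proof.* If $\varepsilon=0$, then $\mathcal E_B(\mathbf 1_i)=w_i$. Summing (7) and (9) over $f=\mathbf 1_i$ gives $W\le2e_s+\Delta\le2\eta$. Assume from now on that $\varepsilon>0$.

By (4), the off-diagonal entries of $Q_B$ lie in $[-w_{ij},0]$. Its diagonal entries are $v_i+x_i$, where
$$x_i=\sum_zB_{iz}\Big(\theta_i-\frac{B_{iz}}{\rho_z+\varepsilon}\Big).$$
Put $r=B_{iz}/\rho_z$. Since $B_{iz}\le\mu_i$, the expression in parentheses is at least
$$\frac{\mu_i}{\mu_i+\varepsilon}-\frac{r\mu_i}{\mu_i+r\varepsilon}=\frac{\mu_i^2(1-r)}{(\mu_i+\varepsilon)(\mu_i+r\varepsilon)}\ge\theta_i^2(1-r).$$
Hence $x_i\ge\theta_i^2w_i\ge0$. In particular, $w_i\le4x_i$ for large cells.

*All cells but one.* Let $u\in(0,\infty)^I$ be the vector in (4) for the table $B$, and let $o$ index a largest entry. Take a centered Gaussian vector $f$ with covariance $\Omega=\mathbf I-uu^T/|u|^2$. Then $u\cdot f=0$, so $\mathcal E_B(f)=Q_B(f)$. Both $\Omega$ and $Q_B$ have nonpositive off-diagonal entries. Taking expectations in (7) and (9) gives
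$$\sum_i\Omega_{ii}(v_i+x_i)\le\mathbb E\,Q_B(f)\le\sum_i\Omega_{ii}v_i+4e_s+\Delta.$$
Since $\Omega_{ii}\ge1/2$ for $i\ne o$, we obtain $\sum_{i\ne o}x_i\le8\eta$.

Let $W'$ be the sum of $w_{ij}$ over ordered pairs of distinct cells that are both small or that include a large cell other than $o$. This includes every pair avoiding $o$. By Lemma 2,
$$W'\le96\eta/\gamma+64\eta\le128\eta/\gamma.$$
The remaining pairs exist only if $o$ is large, and they join $o$ to a small cell. Thus
$$W-W'\le2\min\{4x_o,2V\}\le8\min\{x_o,V\}.\tag{12}$$

*The remaining cell.* Put $\bar v=V-v_o$. By (5), $\mathcal E_B(\mathbf 1_o)=Q_B(\mathbf 1_o-c)$ for some $c\in[0,1]$. The cross terms between $o$ and the other cells are nonnegative, so
$$\mathcal E_B(\mathbf 1_o)\ge(1-c)^2(v_o+x_o)+c^2\bar v-W'\ge\frac{(v_o+x_o)\bar v}{V+x_o}-W'.$$
For an upper bound, apply (9) to $f=\mathbf 1_o-v_o/V$. All $f_i$ and $g_y$ lie in one interval of length one, so $\mathcal E_A(\mathbf 1_o)=\mathcal E_A(f)\le v_o\bar v/V+e_s$. By (7), $\mathcal E_B(\mathbf 1_o)\le v_o\bar v/V+\eta$.

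Comparing the two bounds and using (8),
$$\eta+W'\ge\frac{\bar v^2x_o}{V(V+x_o)}\ge\frac{\gamma^2}2\min\{x_o,V\}.$$
With (12), this gives $W\le128\eta/\gamma+2064\eta/\gamma^3\le2100\eta/\gamma^3$. ∎

#### B.4. Construction of the Relabeling

For each label $z\in[K]$, let $\tau(z)\in I$ maximize $B_{iz}$. With $i=\tau(z)$, put
$$m_z=\beta_{iz}\min\{\mu_i,\pi_i\},\qquad \alpha=1-\sum_zm_z.$$
Then $m_z\le B_{\tau(z)z}\le\rho_z$ and $\sum_{z\in\tau^{-1}(i)}m_z\le\pi_i$. Also, $\sum_z\max_iB_{iz}\ge\sum_iw_{ii}=1-W$, so (6) gives
$$\alpha\le W+\sum_i(\mu_i-\pi_i)^+\le W+\eta.$$

In each nonempty fiber $\tau^{-1}(i)$, match $i$ to a label with the largest $m_z$. Call the other labels *surplus*. Each surplus label has $m_z\le\pi_{\tau(z)}/2$. Let $N(r)$ be the sum of $m_z$ over surplus labels with $\pi_{\tau(z)}\le r$. The matching extends to a permutation of $[K]$, so
$$e_t\le\alpha+N(q).\tag{13}$$

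We bound $N(r)$ in two ways. The number of surplus labels equals the number of classes outside the range of $\tau$. These classes have total $\pi$-mass at most $\alpha$. If $p>0$, there are therefore at most $\alpha/p$ surplus labels, and
$$N(r)\le\frac{r\alpha}{2p}.$$
If $\varepsilon>0$, the surplus mass in fiber $i$ is at most
$$\min\{\mu_i,\pi_i\}\big(1-\max_z\beta_{iz}\big)\le\Big(1+\frac{\pi_i}\varepsilon\Big)v_iG_i.$$
Here we used that the sum of a nonnegative list minus its maximum cannot decrease when entries are added. Lemma 2 now gives $N(r)\le12(1+r/\varepsilon)\eta/\gamma$.

Use the first estimate when $p\ge\varepsilon$ and the second otherwise. With Lemma 3, we get
$$N(r)\le C'\,\frac{r+\varepsilon}{p+\varepsilon}\,\frac{\eta}{\gamma^3}\tag{14}$$
for an absolute constant $C'$. Taking $r=q$ in (14) and using (13) proves (2).

To prove (3), let $\bar x$ be the point of $[p,q]$ nearest to $x\ge0$, and put
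$$\varphi(x)=\log\frac{\bar x+\varepsilon}{p+\varepsilon},\qquad \ell=1+\log\kappa.$$
The function $\varphi$ is nonnegative and nondecreasing, and $x\varphi(x)$ is $\ell$-Lipschitz. Since $\|\pi-m\|_1\le\|\pi-\rho\|_1+\alpha$,
$$\sum_zm_z\big[\varphi(\pi_{\tau(z)})-\varphi(m_z)\big]\le\sum_y\pi_y\varphi(\pi_y)-\sum_zm_z\varphi(m_z)\le\ell\big(\|\pi-\rho\|_1+\alpha\big).$$
Every bracket on the left is nonnegative. Let $r_0=2(p+\varepsilon)$. For a surplus label with $\pi_{\tau(z)}>r_0$, the bracket is at least
$$\log\frac{\pi_{\tau(z)}+\varepsilon}{\pi_{\tau(z)}/2+\varepsilon}\ge\log\frac32>\frac13.$$
Hence
$$N(q)\le N(r_0)+3\ell\big(\|\pi-\rho\|_1+\alpha\big).$$
By (14), $N(r_0)\le3C'\eta/\gamma^3$. Substitution in (13) proves (3). ∎

### C. Proof of Theorem 2

Since $\mathbf R^s=\mathbf R^t$, Proposition 1 and polarization show that
$$\int ff'\,dP_X-\int f\otimes f'\,dM$$
is the same in both domains for all $f,f'\in\mathcal H$. By density, this holds for all $f,f'\in C_0(\mathcal X)$. Products of such functions determine finite signed measures on $\mathcal X^2$. The first integral corresponds to a measure on the diagonal, so $M^s$ and $M^t$ agree off the diagonal.

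As $M^s\ll P_X^s\otimes P_X^s$ and $P_X^s$ has no atoms, $M^s$ has mass one off the diagonal. Hence $M^s=M^t$, and their marginals agree. In particular, $\mu^s=\mu^t$. The space $\mathcal H$ is dense in $L^2(P_X^s)$, so $\Delta=0$, and Theorem 1 gives both bounds.

If $Y=h(X)$ in the source, then $e_s=0$ and hence $e_t=0$. Thus $Y=\sigma(h(X))$ in the target for some permutation $\sigma$, and the feature marginals are equal. ∎

### D. Proof of Theorem 3

Put $n=\lceil1/q\rceil\ge2$, so that $1/n\in[2q/3,q]$. If $\kappa<109$, take identical domains with non-atomic features and $n$ equally likely labels independent of $X$. Every classifier has error $1-1/n$ in both domains, which suffices for small $c$.

Assume now that $\kappa\ge109$, and put $b=3(p+\varepsilon)$. Then
$$nb\le\frac{9(p+\varepsilon)}{2q}\le\frac9{2(\kappa-1)}\le\frac1{24}.\tag{15}$$

**Blocks.** We build both domains from the same disjoint cubes, called blocks. In each domain, every class is uniformly distributed on one block. A block is thus described by a source list and a target list of class masses. By (4), $d_\varepsilon=0$ provided that, in every block, the two lists have the same values of
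$$\sum x\qquad\text{and}\qquad\sum\frac{x^2}{x+\varepsilon}.\tag{16}$$

For every $a\ge6b$, there is $r=r(a)\in[p,b]$ such that the lists
$$\text{source: }(a,\ b,\ b,\ b),\qquad\text{target: }(a/2,\ a/2,\ r,\ 3b-r)\tag{17}$$
meet this requirement. Indeed, they have equal lengths and sums, and
$$\frac{x^2}{x+\varepsilon}=x-\varepsilon+\frac{\varepsilon^2}{x+\varepsilon}.$$
It therefore suffices to equate the sums of $1/(x+\varepsilon)$. At $r=p$, the target sum is at least the source sum, because $1/(p+\varepsilon)=3/b$. At $r=b$, the target sum is at most $3/(b+\varepsilon)$, because $2/(3b+\varepsilon)\le1/(b+\varepsilon)$. The intermediate value theorem gives $r$.

The largest target class in (17) occurs twice. Every classifier therefore errs on at least half of the target mass of such a block.

**Part (a).** Use $n$ blocks of type (17) with $a=1/n-3b$. By (15), $a\ge6b$, and all class masses lie in $[p,q]$. Predicting the largest source class in each block gives
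$$e_s=3nb\le\frac{27}{2(\kappa-1)}.$$
Every classifier has target error at least $1/2$, which proves (a).

**Part (b).** Let $L$ be the largest integer such that $3nb\,2^L(L+3)\le1$. By (15), $L\ge1$. Maximality and $L+4\le4\cdot2^L$ give $24nb\,4^L>1$, so
$$4^L>\frac{\kappa-1}{108}.\tag{18}$$
Define $a$ by
$$(L+1)na+6nb(2^L-1)=1.\tag{19}$$
Then $3b\,2^L\le a\le1/n\le q$. Put $a_j=2^{-j}a$. For $j=0,\dots,L-1$, use $n2^j$ blocks of type (17) with parameter $a_j\ge6b$. Add one final block with the following lists.

- Its source list has $n2^L$ copies of $a_L$, together with the two masses $r(a_j)$ and $3b-r(a_j)$ from each earlier block.
- Its target list has $n$ copies of $a_0$, together with three copies of $b$ for each earlier block.

The two domains now have the same multiset of class masses. These masses lie in $[p,q]$ and sum to one by (19). We can therefore name the labels so that $\rho=\pi$. Both sums in (16) agree globally and in every earlier block, so they also agree in the final block. Hence $d_\varepsilon=0$.

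The largest target class of the final block occurs $n\ge2$ times, so every classifier again has target error at least $1/2$. Predicting a largest source class in each block gives
$$0<e_s\le1-Lna\le na+6nb\,2^L\le3na\le\frac3{L+1}.$$
The ratio of target to source error is at least $(L+1)/6$. By (18) and $L\ge1$, this is at least $c(1+\log\kappa)$. ∎
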